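# A short convergence proof for relaxed greedy Kaczmarz methods on consistent quaternion linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorems of Zheng, Ding and Huang for the quaternion relaxed greedy randomized Kaczmarz (QRGRK) method and its Polyak momentum variant (PmQRGRK). The system is assumed to be consistent and to have no zero row, and the limit is the solution nearest to the initial vector. Both theorems follow from one estimate for a relaxed projection. The identity behind it also identifies the limit, so no pseudoinverse or row-space argument is needed. Writing the momentum step as an affine combination of a relaxed projection and the previous iterate reduces its analysis to one use of convexity. The bounds hold on every run. For PmQRGRK, under the original parameter condition and with equal initial vectors, we obtain the original rate without its prefactor.

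2020 *Mathematics Subject Classification.* 65F10.

*Keywords.* Quaternion linear systems, Kaczmarz method, relaxed greedy selection, Polyak momentum.

## 1. Introduction

Linear equations over the quaternion skew-field $\mathbb Q$ occur in color imaging and in the filtering of three-dimensional signals [5]. For $A\in\mathbb Q^{m\times n}$ and $c\in\mathbb Q^m$, we consider the system

$$Ax=c. \tag{1}$$

Throughout, (1) is consistent and $A$ has no zero row.

The Kaczmarz method [6] projects onto one equation at a time. For real systems, Strohmer and Vershynin [10] proved a linear rate for randomly chosen rows, and Bai and Wu [1, 2] introduced the greedy and relaxed greedy rules. Polyak's momentum [9] was analyzed for random rows in [8] and for greedy rows in [11, 12, 13]. Zheng, Ding and Huang [15] carried the relaxed greedy rule to (1). They bounded the mean squared error of the QRGRK method [15, Theorem 3.3] and of the PmQRGRK method [15, Theorem 4.4].

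The closest earlier work, and the simplest analysis known to us, is that of Su, Han, Zeng and Xie [11] for real systems. They observed that the greedy threshold forces progress on every run, so that expectations are unnecessary. We use this observation. For the fully greedy rule, a bound of this kind appears in [4].

Without momentum, the proof in [11] has four ingredients: the Pythagorean identity, a comparison of a maximum with a mean, a singular value bound, and an induction that starts from a pseudoinverse formula and keeps the error in the row space. With step size $\alpha$ and momentum $\beta>0$, it also expands the squared error into four terms, rewrites the two cross terms by polarization, estimates the resulting squares, and invokes a lemma on recurrences. That argument needs $\alpha<1+\beta$, whereas [15] allows step sizes up to $2$.

The contributions of this paper are as follows.

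- We prove the QRGRK theorem from the first three ingredients alone. A step lowers the squared distance to all solutions by the same amount, so the nearest solution never changes. This replaces the fourth ingredient. The saving over [11] is modest here, since the other three are shared.
- We derive the PmQRGRK theorem, on its whole parameter range, from the same one-step estimate and convexity. No cross term appears. This is the larger simplification, and it also gives smaller constants than [11] and [15].

Two points in the statements of [15] need to be made precise. First, the limit is described there as an arbitrary solution, but it has to be the solution nearest to the initial vector. Second, the QRGRK contraction factors depend on the run, so their product must be compared with the error of the same run, or be averaged along with it. Examples 5.1 and 5.2 show that the statements are false without these readings.

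Section 2 fixes the notation and proves the singular value bound. Sections 3 and 4 treat QRGRK and PmQRGRK, respectively. Section 5 contains three examples, and Section 6 concludes.

## 2. Preliminaries

We write $A^*$ for the conjugate transpose of $A$ and $a_i\in\mathbb Q^{1\times n}$ for its $i$th row, so that $\|A\|_F^2=\sum_i\|a_i\|^2$. With the inner product $x\cdot y=\Re(y^*x)$, the space $\mathbb Q^n$ is the real Euclidean space of dimension $4n$. The map $A$ is real-linear, and its adjoint is $A^*$.

The nonzero singular values of $A$ are the numbers $s>0$ such that $A^*Av=s^2v$ for some $v\ne0$. This agrees with the definition through a decomposition $A=U\Sigma V^*$ [14], since then $A^*A=V\Sigma^T\Sigma V^*$. Let $\sigma$ be the smallest of them, and put

$$\kappa=\|A\|_F/\sigma .$$

The solution set $S$ of (1) is a translate of $\operatorname{Null}(A)$. Hence every $x$ has a unique nearest solution, namely the $x_*\in S$ with $x-x_*\perp\operatorname{Null}(A)$. The following bound is standard, and we include its proof.

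**Lemma 2.1.** *If $x_*$ is the solution nearest to $x$, then $\|c-Ax\|^2\ge\sigma^2\|x-x_*\|^2$.*

*Proof.* Expand $h=x-x_*$ in an orthonormal eigenbasis of the real symmetric operator $A^*A$. Since $h\perp\operatorname{Null}(A)$, only eigenvalues at least $\sigma^2$ occur. Thus $\|Ah\|^2=(A^*Ah)\cdot h\ge\sigma^2\|h\|^2$. □

## 3. The QRGRK method

The Kaczmarz correction and the loss of row $i$ at a point $x$ are

$$d_i(x)=a_i^*\,\frac{c_i-a_ix}{\|a_i\|^2},\qquad w_i(x)=\frac{|c_i-a_ix|^2}{\|a_i\|^2}.$$

Fix $\theta\in[0,1]$. Row $i$ is called *admissible at $x$* if

$$w_i(x)\ \ge\ \theta\max_j w_j(x)+(1-\theta)\frac{\|c-Ax\|^2}{\|A\|_F^2}. \tag{2}$$

The last fraction is a weighted mean of the losses, so a row of largest loss is always admissible. For $x\notin S$, define

$$\gamma(x)=\sum_{j:\,w_j(x)\neq0}\|a_j\|^2,\qquad \eta(x)=\theta\,\frac{\|A\|_F^2}{\gamma(x)}+1-\theta\ \ge\ 1 .$$

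At the $k$th iterate, these are the quantities $\gamma_k$ and $\eta_k$ of [15]. For $x\in S$, all corrections vanish. In that case we allow any row and set $\eta(x)=1$.

**Algorithm 3.1** (QRGRK [15]). Given $x^0\in\mathbb Q^n$, for $k=0,1,\dots$:

1. Among the rows admissible at $x^k$, choose $i_k$ with probability proportional to $|c_{i_k}-a_{i_k}x^k|^2$.
2. Set $x^{k+1}=x^k+d_{i_k}(x^k)$.

The structure preserving implementation in [15] computes these same iterates. Both convergence theorems rest on the next lemma.

**Lemma 3.2.** *Let $x_*$ be the solution nearest to $x$, let row $i$ be admissible at $x$, and let $0\le t\le2$. Then $x_*$ is also the solution nearest to $z=x+t\,d_i(x)$, and*

$$\|z-x_*\|^2\le\Big(1-t(2-t)\frac{\eta(x)}{\kappa^2}\Big)\|x-x_*\|^2. \tag{3}$$

*Proof.* We may assume $x\notin S$, and we omit the argument $x$. For every $y\in S$ we have $c_i-a_ix=a_i(y-x)$, so $d_i^*(y-x)=w_i=\|d_i\|^2$. Therefore

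$$\|z-y\|^2=\|x-y\|^2-t(2-t)\,w_i\qquad\text{for all }y\in S. \tag{4}$$

The last term does not depend on $y$, so $z$ and $x$ have the same nearest solution.

Next, $\|c-Ax\|^2=\sum_j\|a_j\|^2w_j\le\gamma\max_jw_j$. Hence (2) and Lemma 2.1 give

$$w_i\ \ge\ \Big(\frac\theta\gamma+\frac{1-\theta}{\|A\|_F^2}\Big)\|c-Ax\|^2\ \ge\ \frac{\eta}{\kappa^2}\,\|x-x_*\|^2 .$$

Inserting this into (4) with $y=x_*$ proves (3). □

Taking $t=1$ at any point $x\notin S$ shows that $\eta(x)\le\kappa^2$. In particular $\kappa\ge1$, and $1\le\eta(x)\le\kappa^2$ for every $x$.

**Theorem 3.3.** *Let (1) be consistent with no zero row, let $\theta\in[0,1]$ and $x^0\in\mathbb Q^n$, and let $x_*$ be the solution nearest to $x^0$. Put*

$$\tau_0=1-\frac1{\kappa^2},\qquad \tau_l=1-\frac{\eta(x^l)}{\kappa^2}\quad(l\ge1).$$

*Then every run of Algorithm 3.1 satisfies, for all $k\ge0$,*

$$\|x^{k+1}-x_*\|^2\le\Big(\prod_{l=0}^k\tau_l\Big)\|x^0-x_*\|^2\le\Big(1-\frac1{\kappa^2}\Big)^{k+1}\|x^0-x_*\|^2. \tag{5}$$

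*In particular, $x^k\to x_*$ on every run and in mean square, and*

$$\mathbb E\|x^{k+1}-x_*\|^2\le\mathbb E\Big[\prod_{l=0}^k\tau_l\Big]\,\|x^0-x_*\|^2 .$$

*Proof.* Apply Lemma 3.2 with $t=1$ at $x^0,\dots,x^k$, and use $1\le\eta\le\kappa^2$. This gives (5). Taking expectations gives the rest. □

**Remark 3.4.** The sampling probabilities play no role, so (5) holds for any choice of admissible rows. Also, any number that bounds $\prod_{l=0}^k\tau_l$ on all runs may replace its expectation in the last inequality.

**Remark 3.5.** The first assertion of Lemma 3.2 is an instance of a known principle: a sequence that is Fejér monotone with respect to an affine subspace has a constant projection onto it [3, Fact 2.1(vi)]. Here it can be read directly from (4). Measuring Kaczmarz progress by the distance to the solution set is also an established idea; see [7].

## 4. The PmQRGRK method

We now add a step size $\alpha$ and a momentum parameter $\beta$, and keep the selection rule.

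**Algorithm 4.1** (PmQRGRK [15]). Given $x^0=x^1\in\mathbb Q^n$, for $k=1,2,\dots$:

1. Choose $i_k$ as in Algorithm 3.1.
2. Set $x^{k+1}=x^k+\alpha\,d_{i_k}(x^k)+\beta(x^k-x^{k-1})$.

The constants $\omega_1,\omega_2$ below are those denoted by $w_1,w_2$ in [15].

**Theorem 4.2.** *Let (1) be consistent with no zero row, let $\theta\in[0,1]$, and let $x_*$ be the solution nearest to $x^0=x^1$. Suppose that $0<\alpha<2$ and $\beta>0$, and that*

$$\omega_1=1+3\beta+2\beta^2-\frac{\alpha(2+\beta-\alpha)}{\kappa^2},\qquad \omega_2=2\beta^2+(1+\alpha)\beta$$

*satisfy $\omega_1+\omega_2<1$. Then $q=\big(\omega_1+\sqrt{\omega_1^2+4\omega_2}\big)/2$ lies in $(0,1)$, and every run of Algorithm 4.1 satisfies*

$$\|x^{k+1}-x_*\|^2\le q^k\,\|x^0-x_*\|^2\qquad(k\ge0). \tag{6}$$

*Proof.* Put $t=\alpha/(1+\beta)\in(0,2)$ and $z^k=x^k+t\,d_{i_k}(x^k)$. The update becomes

$$x^{k+1}=(1+\beta)z^k-\beta x^{k-1}. \tag{7}$$

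The points with nearest solution $x_*$ form the affine space $x_*+\operatorname{Null}(A)^\perp$. By Lemma 3.2 and (7), the iterates never leave it.

Write $e_k=\|x^k-x_*\|^2$. By (7), we have $x^{k+1}-x_*=(1+\beta)(z^k-x_*)+\beta(x_*-x^{k-1})$. Convexity of the squared norm, followed by (3) with $\eta\ge1$, gives

$$e_{k+1}\le(1+2\beta)\big[(1+\beta)\|z^k-x_*\|^2+\beta e_{k-1}\big]\le u\,e_k+v\,e_{k-1}, \tag{8}$$

where

$$u=(1+2\beta)(1+\beta)\Big(1-\frac{t(2-t)}{\kappa^2}\Big)\ge0,\qquad v=(1+2\beta)\beta .$$

Clearly $v\le\omega_2$. Also $u\le\omega_1$, because

$$(1+2\beta)(1+\beta)\,t(2-t)\ge(1+\beta)^2\,t(2-t)=\alpha(2+2\beta-\alpha)\ge\alpha(2+\beta-\alpha).$$

The polynomial $s^2-\omega_1s-\omega_2$ is negative at $0$ and positive at $1$, so its larger root $q$ lies in $(0,1)$. Hence $e_j\le q^{j-1}e_0$ for $j=0,1$. If this holds for $j=k-1$ and $j=k$, then (8) yields

$$e_{k+1}\le(\omega_1q+\omega_2)\,q^{k-2}e_0=q^ke_0 .$$

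Induction proves (6). □

**Remark 4.3.** Theorem 4.4 of [15] bounds $\mathbb E\|x^{k+1}-x_*\|^2$ by $q^k(1+q-\omega_1)\|x^0-x_*\|^2$. Since $q>\omega_1$, this follows from (6).

**Remark 4.4.** The same proof gives (6) with $(u,v)$ in place of $(\omega_1,\omega_2)$ whenever $\beta>0$, $0<\alpha<2(1+\beta)$ and $u+v<1$. The corresponding constants in [11, Theorem 3.2] are

$$1+3\beta+2\beta^2-\frac{\alpha(2+3\beta-\alpha)}{\kappa^2}\ =\ u+\frac{\alpha\beta(1-t)}{\kappa^2}\qquad\text{and}\qquad v .$$

The first exceeds $u$ throughout the range $\alpha<1+\beta$ treated there. A related splitting, with the bound $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$, is used for Nesterov's momentum in [12, Theorem 3.2], where the update is an affine combination by definition. The rescaled step $t=\alpha/(1+\beta)$ puts Polyak's update into such a form.

## 5. Examples

The examples concern Algorithm 3.1 with $c=0$, and they are computed exactly.

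**Example 5.1** (the limit). Let $A=(1\ \ 0)$ and $x^0=(1,1)^T$. Then $x^k=(0,1)^T$ for all $k\ge1$, whereas the least-norm solution is $0$. So the limit cannot be prescribed independently of $x^0$.

In general, Theorems 3.3 and 4.2 show that the iterates converge to the solution nearest to $x^0$, and hence to no other. This is the least-norm solution exactly when $x^0\perp\operatorname{Null}(A)$, for example when $x^0=0$ or $A$ has full column rank.

**Example 5.2** (the factors depend on the run). Let $\theta=1$,

$$A=\begin{pmatrix}1&0&0\\0&1&0\\3&4&0\\0&0&1\end{pmatrix},\qquad x^0=\begin{pmatrix}2\\1\\1\end{pmatrix}.$$

The eigenvalues of $A^*A$ are $26,1,1$, so $\sigma=1$ and $x_*=0$. The initial losses are $4,1,4,1$, and both of the following runs have positive probability.

- The rows $1,2$ lead to $x^2=(0,0,1)^T$. Here $\gamma(x^2)=1$, so $\tau_2=0$.
- The rows $3,4,1$ lead to $x^3=(0,-3/5,0)^T$.

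Thus $\mathbb E\|x^3-x_*\|^2>0$, although $\tau_0\tau_1\tau_2=0$ on the first run. The mean error therefore cannot be bounded by the product taken along an arbitrary single run.

**Example 5.3** (equality). Let $A$ be the identity of order $n$, $\theta=1$ and $x^0=(1,\dots,1)^T$. Each step sets one nonzero coordinate to zero. For $0\le k<n$, we get $\|x^k\|^2=\gamma(x^k)=n-k$ and $\tau_k=1-1/(n-k)$. So the first inequality in (5) is an equality for these $k$.

## 6. Conclusions

For consistent quaternion systems without zero rows, both convergence theorems of [15] follow from Lemma 3.2, with the solution nearest to the initial vector as the limit. The QRGRK theorem is the case $t=1$. The PmQRGRK theorem is the case $t=\alpha/(1+\beta)$, followed by convexity and a two-term induction. The bounds hold on every run, and the second needs no prefactor. As in [11] and [15], the momentum bound guarantees convergence for sufficiently small $\beta$, but it does not explain the acceleration seen in experiments.
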